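# Identifying and estimating the perturbed utility route choice model with traveler-by-link fixed effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add to the perturbed utility route choice (PURC) model an unobserved, time-invariant cost for every traveler on every link, arbitrarily correlated with link attributes. Each traveler makes $T\ge2$ conditionally independent trips in each of at least two periods, and the link perturbation is link length times a known function $f$. We impose a rank condition on the alternatives that travelers use in more than one period. The cost parameters are then identified on every network and in every population if and only if $f$ is a polynomial of degree at most $T-1$ on $[0,1]$. In that case, a closed-form weighted regression is consistent and $\sqrt N$-asymptotically normal. For general $f$, we determine the worst-case ambiguity about cost differences exactly. Per unit of length, it is four times the error of the best uniform approximation of $f'$ by polynomials of degree at most $T-2$.

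## 1 Introduction

This paper determines how many repeated trips are needed to estimate the perturbed utility route choice (PURC) model of Fosgerau et al. (2022) when travelers have unobserved habits. A habit is a vector of persistent link costs specific to the traveler. It may reflect familiarity, a stop at a child's school, or road quality missing from the network data. We leave its distribution and its relation to observed attributes unrestricted.

Our starting point is the microPURC estimator of Fosgerau et al. (2026), which estimates the model from individual trips when all link costs are explained by observed attributes. Their application suggests that persistent unobserved costs matter. Clustering by traveler multiplies the standard errors by 3.5 to 5.1. Moreover, the fitted model gives positive flow to only 81% of the links on observed routes, whereas the figure would be 100% at the true parameter of a correctly specified model. Clustering accounts for dependence, but it cannot restore a moment condition that fails because of omitted costs.

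In the model considered here, a traveler in period $t$ chooses the unit flow $x_t$ that minimizes
$$
(Z_t\beta+\xi)^\top x+\sum_e l_e f(x_e),
$$
where $Z_t$ holds link attributes, $\xi$ is the habit, and $l_e$ is the length of link $e$. The traveler then draws $T$ independent routes with mean $x_t$. Periods might be times of day or the phases of a pricing experiment. Each traveler brings as many incidental parameters as there are links. These parameters also determine which links carry flow, so differencing the first-order conditions over all links does not remove them.

We let the traveler's own trips select the conditions that can be differenced. Two trips that separate and meet again show that both branches carry flow, and hence that their marginal costs are equal. If this happens in two periods, the habit cancels. The other $T-2$ trips of each period are independent of this selection, and they estimate any polynomial of degree $T-2$ in a link flow without bias. Under a rank condition, we obtain three results.

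1. **Estimation.** If $f$ is a polynomial of degree at most $T-1$, a weighted regression estimates $\beta$ at rate $\sqrt N$, where $N$ is the number of travelers (Theorem 1). For the quadratic perturbation, three trips in each of two periods suffice on a network of any size. No flow problem is solved.
2. **The exact limit.** For any $f$, the supremum of the disagreement between observationally equivalent parameters, measured in cost per unit of length, is
$$
4\min_{\deg p\le T-2}\ \max_{0\le x\le1}|f'(x)-p(x)|
$$
(Theorem 3).
3. **Characterization.** Identification holds on all networks and in all populations only in the polynomial case. This remains true if routes are known to be generated link by link in Markov fashion (Theorem 4).

The negative results are worst-case statements. They allow for the possibility that fewer trips suffice on a particular network.

### 1.1 Literature review

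**The PURC model.** Fosgerau et al. (2022) eliminate node potentials from the first-order condition and run a regression on aggregate flows. Fosgerau et al. (2026) treat individual trips and note that, for the quadratic perturbation, an observed route can replace the flow in the gradient. We use both ideas. Convex Fenchel–Young criteria offer another approach (Blondel et al., 2020; Lin et al., 2026), and Fosgerau and Sørensen (2026) develop the duality theory for PURC. These estimators do not accommodate fixed effects. Allen and Rehbeck (2019) identify perturbed utility models with heterogeneity that is independent of the regressors. We know of no earlier point identification result for PURC with fixed effects.

**Fixed effects in choice models.** Conditioning removes fixed effects from logit models (Chamberlain, 1980). Chamberlain (2010) shows that logit is exceptional among binary models with two observations, bounded regressors and full-support errors. Davezies et al. (2023) find further cases with more observations. Our characterization is an analogue for networks with corner solutions. Our moment condition is an instance of functional differencing (Bonhomme, 2012), and selecting observations before differencing recalls Honoré (1992). Shi et al. (2018) obtain moment inequalities for multinomial panels from cyclic monotonicity. Botosaru et al. (2026) characterize and compute identified sets for a given data distribution. We instead evaluate the worst case in closed form.

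**Polynomial approximation.** The duality between polynomial approximation and moment matching is a standard tool for estimating nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011). Davezies et al. (2021) use Chebyshev approximation to bound average effects in panel logit, and Dhaene and Weidner (2023) study approximate functional differencing. Our lower bound starts from the same duality. The additional difficulty is that the entire distribution of routes must be matched while every traveler satisfies the optimality conditions exactly.

### 1.2 Layout

Section 2 introduces habits into the model. Section 3 presents the estimator and a specification test. Section 4 gives the limits of identification, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Model setup

The network $(\mathcal N,\mathcal L)$ is finite and directed, with incidence matrix $A$ and link lengths $l_e>0$. Parallel links are allowed, since splitting links removes them without changing the model. The vector $b$ encodes an origin and a destination. For costs $c\gg0$, the optimal flow is
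$$
\hat x(c,b)=\operatorname*{argmin}_{x\ge0,\ Ax=b}\Big\{c^\top x+\sum_e l_ef(x_e)\Big\}.
$$
Throughout, $f$ is known and twice continuously differentiable on $[0,\infty)$, with $f(0)=f'(0)=0$ and $f''>0$. We write $\varphi=f'$. The two examples in Fosgerau et al. (2026) are the quadratic perturbation, $\varphi(x)=x$, and the entropic perturbation, $\varphi(x)=\ln(1+x)$.

A link with positive flow is *active*. Removing flow from a directed cycle lowers the objective, so the active subnetwork is acyclic and all flows lie in $[0,1]$.

A *route* is a simple path from origin to destination, identified with its link indicator vector. A *route law* $\pi$ is a distribution over routes, and $x(\pi)$ is its mean. The law is *Markov* if it is generated by leaving each node along a link chosen in proportion to its flow. For an acyclic flow, this random walk reproduces the flow (Fosgerau et al., 2026, Section 2). As in that paper, route laws need not be Markov.

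A traveler is observed on one origin-destination pair in periods $t=1,\dots,R$, with $R\ge2$, and makes $T\ge2$ trips $y_{t1},\dots,y_{tT}$ in each. The attribute matrix $Z_t\in\mathbb R^{\mathcal L\times K}$ is constant within the period. The traveler's *type* is
$$
\omega=(b,Z,\xi,\pi_1,\dots,\pi_R),\qquad Z=(Z_1,\dots,Z_R),\quad \xi\in\mathbb R^{\mathcal L}.
$$
We observe $b$, $Z$ and the trips. The model states that
$$
c_t=Z_t\beta_0+\xi\gg0,\qquad x_t:=x(\pi_t)=\hat x(c_t,b).\tag{1}
$$

### 2.1 Optimizing behavior

A feasible flow $x$ is optimal if and only if there are node potentials $\eta$ such that, for every link $e$ from $i$ to $j$,
$$
c_e+l_e\varphi(x_e)\ge\eta_j-\eta_i,\quad\text{with equality if }x_e>0.\tag{2}
$$

A *fork* consists of two simple directed paths, its *branches*, with a common start, a common end, and no other common node or link. We order the branches arbitrarily and identify the fork with the difference $\kappa\in\{-1,0,1\}^{\mathcal L}$ of their indicator vectors. Its length is $l_\kappa=\sum_e|\kappa_e|l_e$. No route traverses both branches. The probability that two independent trips take one branch each is therefore
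$$
w_\kappa(\pi)=2\,\pi(\text{first branch traversed})\,\pi(\text{second branch traversed}).
$$

A *comparison* $a=(\kappa,t,u)$ is a fork together with two periods $t<u$. For a function $g$ on $[0,1]$, define
$$
w_a=w_\kappa(\pi_t)w_\kappa(\pi_u),\qquad
z_a=\frac{(Z_u-Z_t)^\top\kappa}{l_\kappa},\qquad
d_a(g)=\sum_e\frac{\kappa_el_e}{l_\kappa}\big[g(x_{ue})-g(x_{te})\big].
$$
Thus $z_a^\top\beta_0$ is the change in the cost difference between the branches, per unit of length. With $\|\cdot\|_\infty$ denoting the supremum norm on $[0,1]$,
$$
|d_a(g)|\le2\|g\|_\infty.\tag{3}
$$

**Lemma 1.** *Under (1), every comparison satisfies $w_a\,[z_a^\top\beta_0+d_a(\varphi)]=0$.*

## 3 Estimation

We work under the following conditions.

**Assumption 1.**

a) The $N$ travelers are i.i.d., and $\mathbb E\|Z\|^4<\infty$.

b) Equation (1) holds almost surely, for a common $\beta_0\in\mathbb R^K$.

c) Given $\omega$, all trips are independent, with $y_{ti}\sim\pi_t$.

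d) The matrix $H=\mathbb E\sum_aw_az_az_a^\top$ is nonsingular.

Item b) restricts habits only through the positivity of total costs. Item c) attributes all persistence in a traveler's choices to the type. In particular, many travelers may always take the same route. We do not require active sets to be locally constant in $\beta$.

**Intuition for identification.** Item d) requires that some travelers keep using both branches of a fork while its attributes change, and that these changes span $\mathbb R^K$. Lemma 1 then gives
$$
\beta_0=-H^{-1}\,\mathbb E\sum_aw_az_ad_a(\varphi).\tag{4}
$$
Hence $\beta_0$ would be identified for every $f$ if individual route laws were observed. The question is what can be learned from only $T$ draws.

Put $m=T-2$. Choose a polynomial $p$ of degree at most $m$ to represent $\varphi$, and write it in Bernstein form,
$$
p(x)=\sum_{j=0}^mp_j\binom mjx^j(1-x)^{m-j}.
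$$
Let $n_{te}$ be the number of trips in period $t$ that use link $e$. Let $n^+_{\kappa t}$ and $n^-_{\kappa t}$ be the numbers that traverse the two branches of $\kappa$. For $a=(\kappa,t,u)$, define
$$
W_{\kappa t}=\frac{n^+_{\kappa t}n^-_{\kappa t}}{\binom T2},\qquad
W_a=W_{\kappa t}W_{\kappa u},\qquad
D_a=\sum_{e:\kappa_e\ne0}\frac{\kappa_el_e}{l_\kappa}\big[p_{n_{ue}-1}-p_{n_{te}-1}\big],
$$
with $D_a=0$ when $W_a=0$.

**Lemma 2.** *Under Assumption 1(b,c), $D_a$ is almost surely well defined, and*
$$
\mathbb E[W_a\mid\omega]=w_a,\qquad \mathbb E[W_aD_a\mid\omega]=w_ad_a(p).
$$

The estimator is the weighted regression of $-D_a$ on $z_a$. With $\mathbb E_N$ denoting the average over travelers,
$$
\tilde\beta=-\tilde H^{-1}\,\mathbb E_N\sum_aW_az_aD_a,\qquad
\tilde H=\mathbb E_N\sum_aW_az_az_a^\top.\tag{5}
$$

**Quadratic perturbation.** For $p(x)=\varphi(x)=x$ and $T\ge3$, we have $p_j=j/m$. The estimator then replaces the observed link share $n/T$ by
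$$
\frac{n-1}{T-2}.
$$
For example, take two parallel links of length $l$, two periods, and $T=3$. Keep the travelers who use both links in both periods. Given $Z$, their expected change in the number of trips on the first link is $-1/(2l)$ times the change in its cost relative to the second link. This holds for every distribution of habits.

### 3.1 Implementation and asymptotic properties

The forks with positive weight are found by comparing a traveler's observed routes in pairs. Only links that the traveler has used enter (5), and there is no iteration or starting value.

**Theorem 1.** *Let Assumption 1 hold, and fix $T$ and $p$. Define*
$$
\beta^*=-H^{-1}\mathbb E\sum_aw_az_ad_a(p),\qquad
\psi=\sum_aW_az_a(z_a^\top\beta^*+D_a),\qquad S=\mathbb E[\psi\psi^\top].
$$
*Then*
$$
\sqrt N(\tilde\beta-\beta^*)\xrightarrow{D}\mathbf N(0,H^{-1}SH^{-1}),
$$
*and the sample analogues of $H$ and $S$ are consistent. For every $v\in\mathbb R^K$,*
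$$
|v^\top(\beta^*-\beta_0)|\le2\|\varphi-p\|_\infty\ \mathbb E\sum_aW_a|v^\top H^{-1}z_a|.\tag{6}
$$
*In particular, if $f$ is a polynomial of degree at most $T-1$ on $[0,1]$ and $p=\varphi$, then $\beta^*=\beta_0$.*

The right-hand side of (6) involves only the distribution of observed variables.

### 3.2 A specification test

With a few more trips, we can test whether the restriction in Lemma 1 holds for almost every traveler. Suppose that $\varphi$ is a polynomial of degree $h$ and that $T\ge2h+2$. For the quadratic perturbation this means four trips per period.

Let $\chi_a=1$ if trips 1 and 2 take one branch each in both periods of $a$, and $\chi_a=0$ otherwise. Let $\varphi_0,\dots,\varphi_h$ be the Bernstein coefficients of $\varphi$ in degree $h$. Put
$$
D_a'=\sum_e\frac{\kappa_el_e}{l_\kappa}\big[\varphi_{n'_{ue}}-\varphi_{n'_{te}}\big],
$$
where $n'$ counts link use among trips $3,\dots,h+2$. Define $D_a''$ likewise from the next $h$ trips, and set
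$$
q(\beta)=\sum_a\chi_a(z_a^\top\beta+D_a')(z_a^\top\beta+D_a''),\qquad Q_N=\inf_\beta\mathbb E_N\,q(\beta).
$$

**Theorem 2.** *Let $\varphi$ be a polynomial of degree $h$, let $T\ge2h+2$, and let Assumption 1(a,c,d) hold with arbitrary route laws. Then*
$$
Q_N\xrightarrow{p}Q:=\min_\beta\mathbb E\sum_aw_a\big[z_a^\top\beta+d_a(\varphi)\big]^2.
$$
*If Assumption 1(b) also holds, then $Q=0$ and $\sqrt NQ_N\xrightarrow{D}\mathbf N(0,\operatorname{Var}q(\beta_0))$.*

Suppose, for example, that (1) holds with a traveler-specific coefficient vector $B$. Lemma 1 gives
$$
Q=\min_\beta\mathbb E\sum_aw_a[z_a^\top(\beta-B)]^2.
$$
The statistic therefore detects any variation in coefficients that affects the comparisons with positive weight, while habits alone leave $Q$ at zero.

## 4 The limits of identification

We now ask whether another method could extract more from the same trips. Fix $f$, $T$ and $R$. A *structure* is a network, a parameter vector and a distribution of types that satisfy Assumption 1. Two structures on the same network are *equivalent* if they give the same distribution of $b$, $Z$ and the trips.

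We measure differences between parameter vectors by
$$
\|v\|_*=\operatorname*{ess\,sup}\ \max_a\ 1\{W_a>0\}\,|z_a^\top v|.
$$
Equivalent structures give the same $\|\cdot\|_*$, and Assumption 1(d) makes it positive for $v\ne0$. Let $\Delta_T(f)$ be the supremum of $\|\beta-\beta'\|_*$ over all networks, all $K$, and all pairs of equivalent structures with parameters $\beta$ and $\beta'$. Finally, let
$$
\mathcal E_m(\varphi)=\min_{\deg p\le m}\|\varphi-p\|_\infty.
$$

**Theorem 3.** *For every $f$ as in Section 2 and all $T\ge2$ and $R\ge2$,*
$$
\Delta_T(f)=4\,\mathcal E_{T-2}(f').
$$

Thus no estimator can guarantee a limiting error below $2\mathcal E_{T-2}(f')$ in this norm. With the best polynomial $p$, the estimator (5) meets this bound up to the design factor in (6). In the worst case, the two trips spent on detecting a fork cannot be saved, and further periods cannot replace repeated trips.

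The examples behind Theorem 3 use route laws that need not be Markov. One might hope to recover identification by imposing the Markov law, which specifies route probabilities completely given costs. The next theorem rules this out.

**Theorem 4.** *For $f$ as in Section 2, $T\ge2$ and $R\ge2$, the following are equivalent.*

1. *On every network, equivalent structures have the same parameter vector.*
2. *On every network, equivalent structures whose route laws are all Markov have the same parameter vector.*
3. *On $[0,1]$, $f$ is a polynomial of degree at most $T-1$.*

Since $f$ is strictly convex, two trips per period never guarantee identification. Three trips do so only for the quadratic perturbation.

### 4.1 Entropic perturbation

For the entropic perturbation, no finite $T$ guarantees identification. The ambiguity does, however, fall quickly with $T$.

**Corollary 1.** *Let $\varphi(x)=\ln(1+x)$ and $\rho=3-2\sqrt2\approx0.172$. Then*
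$$
\frac{8\rho^{T-1}}{T-1}\le\Delta_T(f)\le\frac{8\rho^{T-1}}{(1-\rho)(T-1)}.
$$
*Fix a network and a type distribution satisfying Assumption 1, and let $T\ge2$ depend on $N$. If $p$ is the Chebyshev series of $\varphi$ on $[0,1]$ truncated at degree $T-2$, then*
$$
\tilde\beta-\beta_0=O_p\big(N^{-1/2}+\rho^T/T\big).
$$

In particular, $T\ge0.29\ln N$ trips per period give the rate $\sqrt N$.

## 5 Concluding remarks

Under Assumption 1, habits can be removed from the PURC model with a number of trips that depends on the degree of the perturbation and not on the size of the network. When that number is unavailable, a classical approximation error gives the worst-case loss exactly. This provides a reason to prefer a low-degree polynomial perturbation in panel applications, and Theorem 2 provides a check of that choice.

Several questions remain. We do not know whether the constant in Theorem 3 is also sharp among Markov structures. The analysis excludes state dependence and attributes that vary within a period. It recovers cost parameters, and hence values of time, but not the distribution of habits that forecasts would require. The finite-sample precision of (5) depends on how often travelers use both branches of a fork, and it has not been examined here.

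## A Appendix

Section A.1 lists the main notation and Section A.2 treats the estimator. Section A.3 constructs equivalent structures, which Section A.4 uses to prove the results of Section 4.

### A.1 Index of notation

| Symbol | Meaning |
|---|---|
| $N$, $R$, $T$ | Numbers of travelers, periods, and trips per period |
| $m$, $\varphi$ | $T-2$ and $f'$ |
| $\xi$, $\pi_t$, $\omega$ | Habit, route law, and type |
| $\kappa$, $a$ | Fork and comparison |
| $z_a$, $w_a$, $d_a$ | Regressor, weight, and flow contrast |
| $W_a$, $D_a$ | Observed weight and flow contrast |
| $\mathcal E_m$, $\Delta_T$ | Approximation error and worst-case ambiguity |
| $r$, $s$ | Main road and bypass in Section A.3 |
| $\Psi$ | Difference in marginal perturbation between $r$ and $s$ |

### A.2 Asymptotic theory

**Proof of Lemma 1.** If $w_a>0$, all links of the fork are active in both periods. Sum the equalities in (2) along each branch. The branches have the same endpoints, so
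$$
\kappa^\top(Z_t\beta_0+\xi)+\sum_e\kappa_el_e\varphi(x_{te})=0,
$$
and likewise in period $u$. Subtract and divide by $l_\kappa$. ∎

**Proof of Lemma 2.** Condition on $\omega$. For a pair $I$ of trips in period $t$, let $\chi(I)$ indicate that they take one branch each. Then $W_{\kappa t}$ is the average of $\chi(I)$ over pairs, so its mean is $w_\kappa(\pi_t)$.

Suppose $\chi(I)=1$. Almost surely both trips use only active links. If the trip on one branch also used a link of the other, it would do so before the start or after the end of the fork. Either case would create an active directed cycle. Hence exactly one trip in $I$ uses each link $e$ of the fork, and $n_{te}-1$ is the number of trips outside $I$ that use $e$. In particular, $0\le n_{te}-1\le m$.

The number of trips outside $I$ that use $e$ is binomial with parameters $m$ and $x_{te}$, and it is independent of $\chi(I)$. Therefore
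$$
\mathbb E\big[\chi(I)\,p_{n_{te}-1}\mid\omega\big]=w_\kappa(\pi_t)\,p(x_{te}).
$$
Average over $I$, sum over links, and use the independence of periods $t$ and $u$. ∎

**Proof of Theorem 1.** There are finitely many comparisons, $0\le W_a\le1$, and $D_a$ is bounded. Hence $\mathbb E\|\psi\|^2<\infty$. Lemma 2 gives $\tilde H\xrightarrow{p}H$ and $\mathbb E\psi=0$. When $\tilde H$ is invertible,
$$
\tilde\beta-\beta^*=-\tilde H^{-1}\mathbb E_N\psi,
$$
and the central limit theorem gives the limit law. The sample analogue of $S$ is a polynomial in $\tilde\beta$ whose coefficients are averages of integrable variables, so it is consistent. By (4),
$$
\beta^*-\beta_0=H^{-1}\mathbb E\sum_aw_az_ad_a(\varphi-p).
$$
Now (3) and Lemma 2 give (6). ∎

**Proof of Theorem 2.** Given $\omega$, the variables $\chi_a$, $D_a'$ and $D_a''$ depend on disjoint sets of trips. Their means are $w_a$, $d_a(\varphi)$ and $d_a(\varphi)$. Thus
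$$
\mathbb Eq(\beta)=\mathbb E\sum_aw_a[z_a^\top\beta+d_a(\varphi)]^2.
$$
The coefficients of the quadratic function $\mathbb E_Nq$ converge, and its Hessian tends to the positive definite matrix $2H$. Hence $Q_N\xrightarrow{p}Q$.

Under Assumption 1(b), Lemma 1 gives $\mathbb Eq(\beta_0)=0$ and $\mathbb E\nabla q(\beta_0)=0$. Both $q(\beta_0)$ and $\nabla q(\beta_0)$ have finite variance. Completing the square gives $Q_N=\mathbb E_Nq(\beta_0)+O_p(1/N)$, and the central limit theorem applies. ∎

### A.3 Constructing equivalent structures

Fix an integer $k\ge2$ and a number $\lambda>0$. The network has nodes $0,\dots,k$, with origin $0$ and destination $k$. Its links are:

- *main links* $i=1,\dots,k$, from $i-1$ to $i$, of length 1;
- a *bypass*, indexed by $0$, from $0$ to $k$, of length $\lambda$;
- for each period $t$ and all nodes $i<j$, a *side link* $(i,j,t)$ from $i$ to $j$, of length 1.

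Let $r$ be the route along all main links and $s$ the bypass. In period $t$ we use the route set $\mathcal R$ consisting of $r$, $s$, and all routes that use only main links and period-$t$ side links and end with a side link. We identify these sets across periods.

Let $\mathcal R_0\subset\mathcal R$ consist of $r$, $s$, and the $k$ routes that follow main links to a node $i<k$ and then take the side link to $k$. On the links of $\mathcal R_0$, a route is determined by its last link. The flow therefore determines the route law, so every law on $\mathcal R_0$ is Markov.

For a law $\pi$ on $\mathcal R$ with flow $x$, we have $x_k=\pi(r)$ and $x_0=\pi(s)$. Define
$$
\Psi(\pi)=\sum_{i=1}^k\varphi(x_i)-\lambda\varphi(x_0).
$$
We say that $\pi$ *fits* $\gamma$ if one of the following holds:

- $\Psi(\pi)=\gamma$;
- $\Psi(\pi)>\gamma$ and $\pi(r)=0$;
- $\Psi(\pi)<\gamma$ and $\pi(s)=0$.

Put $\Gamma=(k+\lambda)\varphi(1)$, $c_*=3\Gamma$ and $M=kc_*+\Gamma$. Note that $|\Psi|\le\Gamma$.

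**Lemma 3.** *Suppose that $\pi_t$ fits $\gamma_t$ and $|\gamma_t|\le\Gamma$ for every $t$. Suppose that $Z_t\beta$ equals $\gamma_t-\gamma_1$ on the bypass, $M$ on the side links of periods other than $t$, and zero elsewhere. Then some habit $\xi$ satisfies (1) with parameter $\beta$.*

**Proof.** Define potentials
$$
\eta_{ti}=ic_*+\sum_{j=1}^i\varphi(x_{tj})-1\{i=k\}\,(\Psi(\pi_t)-\gamma_t)_+.
$$
For $i<j$ they satisfy $\Gamma\le\eta_{tj}-\eta_{ti}\le M$. Set $\xi=c_*$ on main links and $\xi=kc_*+\gamma_1$ on the bypass. On the side link $e=(i,j,t)$, set
$$
\xi_e=\eta_{tj}-\eta_{ti}-\varphi(x_{te})>0.
$$
All costs are then positive.

We check (2) in period $t$. Equality holds on main links $1,\dots,k-1$ and on the side links of period $t$. Main link $k$ has slack $(\Psi(\pi_t)-\gamma_t)_+$, and the bypass has slack $(\gamma_t-\Psi(\pi_t))_+$. Because $\pi_t$ fits $\gamma_t$, either slack is positive only when the corresponding flow is zero. The other side links carry no flow and cost more than $M$. ∎

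The next lemma shows that it is enough to match the probabilities of samples containing both $r$ and $s$. This is why two trips are lost.

**Lemma 4.** *Let $\gamma\ne\gamma'$ lie in $(0,(k-1)\varphi(1))$. Let $G$ and $G'$ be nonzero, finitely supported, positive measures on the laws on $\mathcal R$ with $\pi(r)\pi(s)>0$. Suppose that*

*a) $\Psi=\gamma$ on the support of $G$, and $\Psi=\gamma'$ on the support of $G'$;*

*b) $\int\pi^{\otimes T}dG$ and $\int\pi^{\otimes T}dG'$ agree on every sample in $\mathcal R^T$ that contains both $r$ and $s$.*

*Then there are equivalent structures with*
$$
\|\beta-\beta'\|_*=\frac{2|\gamma-\gamma'|}{k+\lambda}.
$$
*If $G$ and $G'$ involve only laws on $\mathcal R_0$, both structures can be chosen with Markov route laws.*

**Proof.** *Step 1: matching the remaining samples.* Define
$$
U_r=\{\pi:\pi(r)=0,\ \Psi(\pi)>\max(\gamma,\gamma')\},\qquad
U_s=\{\pi:\pi(s)=0,\ \Psi(\pi)<\min(\gamma,\gamma')\}.
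$$
Every law in these sets fits both $\gamma$ and $\gamma'$. The point mass on the route that leaves the main road at node $k-1$ has $\Psi=(k-1)\varphi(1)$. The point mass on the side link from $0$ to $k$ has $\Psi=0$. So $U_r$ and $U_s$ are nonempty, relatively open subsets of their faces of the probability simplex.

The measures $\pi^{\otimes T}$ with $\pi\in U_r$ span all permutation-symmetric signed measures on $(\mathcal R\setminus\{r\})^T$. Indeed, a symmetric function that integrates to zero against all of them defines a homogeneous polynomial in $\pi$ that vanishes on an open cone. That polynomial is zero, and hence so is the function. The same argument applies to $U_s$.

The signed measure $\int\pi^{\otimes T}d(G-G')$ is symmetric. Split it into its restriction to samples that omit $r$ and a remainder. By b), the remainder is supported on samples that omit $s$. Applying the spanning property to both parts gives
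$$
\int\pi^{\otimes T}d(G-G')=\int\pi^{\otimes T}d(G_+-G_-)
$$
for finitely supported positive measures $G_+$ and $G_-$ on $U_r\cup U_s$. Thus $G+G_-$ and $G'+G_+$ induce the same measure on samples and have the same total mass. Normalize them to probability measures $P$ and $P'$. Laws drawn from $P$ fit $\gamma$, and laws drawn from $P'$ fit $\gamma'$.

*Step 2: the structures.* Let $K=2$ and
$$
\beta=(\gamma-\gamma',M)^\top,\qquad\beta'=(\gamma'-\gamma,M)^\top.
$$
The population has two groups of equal size.

In the first group, the first column of $Z_t$ is $1\{t\ge2\}$ times the indicator of the bypass. The second column is the indicator of the side links of periods other than $t$. Route laws are independent across periods. Under $\beta$, draw $\pi_1$ from $P'$ and the later laws from $P$. Under $\beta'$, exchange $P$ and $P'$. Lemma 3 supplies a habit for each of the finitely many outcomes. By Step 1, the trips have the same distribution in both structures.

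The second group serves to satisfy the rank condition. Its laws are supported on $\{r,s\}$, with $\pi_1(r)=1/3$ and $\pi_t(r)=2/3$ for $t\ge2$. Put $\gamma_t=\Psi(\pi_t)$, so that $\gamma_2>\gamma_1$. The first column of $Z_t$ is zero. The second is as before, except that its bypass entry is $(\gamma_t-\gamma_1)/M$. Lemma 3 applies, and this group is identical in the two structures.

Side links are never active in two periods, so $r-s$ is the only fork with positive weight. Comparisons between periods $t,u\ge2$ have $z_a=0$. Those involving period 1 have $z_a=\pm(1,0)^\top/(k+\lambda)$ in the first group and a nonzero multiple of $(0,1)^\top$ in the second. Both have positive weight with positive probability. Hence Assumption 1(d) holds, and $\|\beta-\beta'\|_*$ has the stated value.

The two point masses used in Step 1 lie on $\mathcal R_0$. The whole argument therefore applies with $\mathcal R_0$ in place of $\mathcal R$, which proves the last claim. ∎

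### A.4 Identification

**Proof of Theorem 3.** Write $\mathcal E=\mathcal E_m(\varphi)$, and let $p$ attain this minimum.

*Upper bound.* In a structure with parameter $\beta$, Lemmas 1 and 2 and inequality (3) give
$$
\big|\mathbb E[W_a(z_a^\top\beta+D_a)\mid b,Z]\big|\le2\mathcal E\ \mathbb E[W_a\mid b,Z].
$$
An equivalent structure gives the same inequality with $\beta'$. Hence $|z_a^\top(\beta-\beta')|\le4\mathcal E$ whenever $\mathbb E[W_a\mid b,Z]>0$. This condition holds almost surely on $\{W_a>0\}$.

*Lower bound, Step 1: matching moments.* Assume $\mathcal E>0$ and fix $\varepsilon\in(0,\mathcal E)$. By Chebyshev's alternation theorem (DeVore and Lorentz, 1993, Chapter 3), there are points $u_0<\dots<u_{m+1}$ in $[0,1]$ at which $\varphi-p$ takes the values $\pm\mathcal E$ with alternating signs. Take the divided-difference weights
$$
\theta_i\propto\prod_{j\ne i}(u_i-u_j)^{-1},\qquad\sum_i|\theta_i|=2.
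$$
They alternate in sign and annihilate polynomials of degree at most $m$. Therefore $|\sum_i\theta_i\varphi(u_i)|=2\mathcal E$.

Move the points slightly to rational points of $(0,1)$ and recompute the weights. Their positive and negative parts are probability measures $\nu$ and $\nu'$ with rational masses and equal moments up to order $m$. By continuity, we can ensure that
$$
\Big|\int\varphi\,d\nu-\int\varphi\,d\nu'\Big|>2\mathcal E-\varepsilon.\tag{7}
$$
Choose a rational $\alpha>0$ such that all the points lie in $(\alpha,1-\alpha)$. Choose an integer $J$ such that each point has the form
$$
u=\alpha+(1-2\alpha)\,j(u)/J
$$
with $j(u)$ an integer.

*Step 2: the route laws.* Let $\lambda=1$. Form a list $B_1,\dots,B_{k-1}$ of subsets of $\{1,\dots,J\}$ in which, for each support point $u$ of $\nu$, every subset of size $j(u)$ occurs
$$
(k-1)\,\nu(\{u\})\Big/\binom J{j(u)}
$$
times. There are arbitrarily large $k$ for which these numbers, and those for $\nu'$, are all integers. Put the list in uniformly random order.

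For each label $j\in\{1,\dots,J\}$, define an auxiliary route as follows. For $i<k$, it takes main link $i$ if $j\in B_i$ and the side link from $i-1$ to $i$ otherwise. It ends with the side link from $k-1$ to $k$. Let $\pi$ choose each of $r$ and $s$ with probability $\alpha$, and each auxiliary label with probability $(1-2\alpha)/J$.

The flows are $x_0=x_k=\alpha$ and $x_i=\alpha+(1-2\alpha)|B_i|/J$ for $1\le i<k$. Hence, for every order of the list,
$$
\Psi(\pi)=\gamma:=(k-1)\int\varphi\,d\nu\in(0,(k-1)\varphi(1)).
$$
Let $G$ be the distribution of $\pi$. Construct $G'$ and $\gamma'$ from $\nu'$ in the same way.

*Step 3: matching samples.* Generate $T$ trips by drawing labels from $\{r,s,1,\dots,J\}$, independently of the list. The label distribution is the same under $G$ and $G'$. No auxiliary route equals $r$ or $s$, so the sample contains both routes exactly when both labels are drawn.

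Condition on such a sequence of labels, and let $I$ be the set of auxiliary labels in it. Then $|I|\le m$, and the sample is determined by the sequence $(B_i\cap I)_{i<k}$. This sequence is a uniformly random ordering of a multiset in which each $I'\subset I$ occurs
$$
(k-1)\int\frac{(j(u))_{|I'|}\,(J-j(u))_{|I|-|I'|}}{(J)_{|I|}}\,d\nu(u)
$$
times, where $(j)_i$ denotes the falling factorial. The integrand is a polynomial in $u$ of degree at most $m$. The multiset is therefore the same under $\nu$ and $\nu'$, which verifies condition b) of Lemma 4.

That lemma and (7) give
$$
\Delta_T(f)\ge2\,\frac{k-1}{k+1}\,(2\mathcal E-\varepsilon).
$$
Let $k\to\infty$ and then $\varepsilon\to0$. ∎

For the Markov case, take $k=m+2$. The routes in $\mathcal R_0$ have probabilities
$$
x_0,\quad1-x_0-x_1,\quad x_1-x_2,\ \dots,\ x_{k-1}-x_k,\quad x_k.
$$
Thus the laws with full support on $\mathcal R_0$ correspond affinely to the open set
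$$
\Omega=\{(x_0,\dots,x_k):x_0>0,\ 1-x_0>x_1>\dots>x_k>0\}.
$$

**Lemma 5.** *Suppose that $\varphi$ is not a polynomial of degree at most $m$ on $[0,1]$. Then there are $\lambda>0$ and $\gamma\in(0,(k-1)\varphi(1))$ such that no nonzero polynomial of total degree at most $m$ vanishes on $\Sigma=\{x\in\Omega:\Psi=\gamma\}$.*

**Proof.** Suppose, to the contrary, that such a polynomial exists for all $\lambda$ and $\gamma$. Take $\lambda=1/\varepsilon$ and $\gamma=\varepsilon$. Write $\bar x=(x_1,\dots,x_k)$ and $\sigma(\bar x)=\sum_{i=1}^k\varphi(x_i)$. For fixed $1>x_1>\dots>x_k>0$ and small $\varepsilon$, the choice
$$
x_0=\varphi^{-1}\big(\varepsilon(\sigma(\bar x)-\varepsilon)\big)
$$
gives a point of $\Sigma$. Moreover, $v:=\varphi'(0)x_0/\varepsilon\to\sigma(\bar x)$ as $\varepsilon\to0$.

Express each vanishing polynomial in the variables $(v,\bar x)$, scale its coefficient vector to unit norm, and pass to a convergent subsequence. The limit is a nonzero polynomial $\Pi$ of total degree at most $m$ with
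$$
\Pi(\sigma(\bar x),\bar x)=\sum_{j=0}^h\Pi_j(\bar x)\,\sigma(\bar x)^j=0\qquad\text{for }1>x_1>\dots>x_k>0,\tag{8}
$$
where $\Pi_h\ne0$. Since the region is open, $1\le h\le m$. For $m=0$ this is already a contradiction.

Call a point of $(0,1)$ a *break* if it has no neighborhood on which $\varphi$ is a polynomial of degree at most $m$. By connectedness and the hypothesis, there is at least one break.

*Case 1: there are at least $k$ breaks.* Choose disjoint open intervals $I_1>\dots>I_k$ in $(0,1)$, each containing a break. On each $I_i$ there is a finite linear combination $\Lambda_i$ of point evaluations that annihilates polynomials of degree at most $m$ and satisfies $\Lambda_i\varphi=1$.

Choose a monomial of $\Pi_h$ of maximal total degree, with coefficient $\zeta\ne0$. It involves at most $m-h$ variables, so there is a set $V$ of $h$ indices whose variables do not appear in it. Restrict (8) to $\prod_iI_i$ and apply $\Lambda_i$ in the variable $x_i$ for each $i\in V$. After expanding the powers of $\sigma$, a term survives only if it contains $\varphi(x_i)$ for every $i\in V$. Therefore
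$$
h!\,\Big(\prod_{i\in V}\Lambda_i\Big)\Big[\Pi_h(\bar x)\prod_{i\in V}\varphi(x_i)\Big]=0.
$$
This is a polynomial identity in the variables outside $V$. By maximality, no other monomial of $\Pi_h$ is a multiple of the chosen one. Its coefficient in the identity is thus $h!\,\zeta\ne0$, a contradiction.

*Case 2: there are fewer than $k$ breaks.* Fix a break. Just to its left and right, $\varphi$ equals polynomials $p_-$ and $p_+$ of degree at most $m$. These are distinct, since $\varphi$ is continuous and the point is a break. For $j=0,\dots,k$, place $x_1,\dots,x_j$ just to the right of the break and the other variables just to the left. Then (8) shows that
$$
\sigma_j=\sum_{i\le j}p_+(x_i)+\sum_{i>j}p_-(x_i)
$$
is a root of $\Pi$, viewed as a polynomial in $v$ over the integral domain $\mathbb R[\bar x]$. These $k+1$ roots are distinct, while the degree in $v$ is $h\le m<k+1$. This is a contradiction. ∎

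**Proof of Theorem 4.** Statement 3 implies statement 1 by Theorem 3, and statement 1 implies statement 2. Suppose that statement 3 fails, and take $\lambda$, $\gamma$ and $\Sigma$ from Lemma 5. We use a perturbation argument of the kind in Chamberlain (2010).

By Lemma 5, there are finitely many points $x^j\in\Sigma$ whose evaluation functionals form a basis for the dual of the space of polynomials of total degree at most $m$. For $\gamma'$ close to $\gamma$, change the coordinate $x_0$ of each point to obtain $\tilde x^j\in\Omega$ with $\Psi=\gamma'$. These points depend continuously on $\gamma'$, so their evaluations still form a basis. There are therefore weights $\theta_j$ such that
$$
\sum_jg(x^j)=\sum_j\theta_j\,g(\tilde x^j)\qquad\text{for all polynomials }g\text{ of degree at most }m,\tag{9}
$$
and $\theta_j\to1$ as $\gamma'\to\gamma$. Fix $\gamma'\ne\gamma$ in $(0,(k-1)\varphi(1))$ close enough that all weights are positive.

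Let $G$ give mass $1/(x^j_0x^j_k)$ to the law with flow $x^j$. Let $G'$ give mass $\theta_j/(\tilde x^j_0\tilde x^j_k)$ to the law with flow $\tilde x^j$. The probability of a sample containing $r$ and $s$ is $x_0x_k$ times a polynomial of degree at most $m$. Hence (9) gives condition b) of Lemma 4. That lemma yields equivalent structures with Markov route laws and different parameters, so statement 2 fails. ∎

**Proof of Corollary 1.** Let $C_j$ be the Chebyshev polynomials, and put $\cos\vartheta=2x-1$. Since $\rho+1/\rho=6$, we have $|1+\rho e^{i\vartheta}|^2=4\rho(1+x)$. Taking logarithms gives
$$
\varphi(x)=-\ln(4\rho)+2\sum_{j\ge1}\frac{(-1)^{j+1}\rho^j}{j}\,C_j(2x-1).
$$
Put $h=m+1=T-1$. Truncation at degree $m$ has error at most $2\rho^h/(h(1-\rho))$.

For the lower bound, consider the functional
$$
\Lambda g=\frac1{2h}\sum_{i=0}^{2h-1}(-1)^i\,g\Big(\frac{1+\cos(i\pi/h)}2\Big),
$$
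which has norm at most one. It maps $C_j(2x-1)$ to one if $j$ is an odd multiple of $h$, and to zero otherwise. It therefore annihilates polynomials of degree at most $m$. The coefficients of $\varphi$ at odd multiples of $h$ have a common sign, so $\mathcal E_m(\varphi)\ge|\Lambda\varphi|\ge2\rho^h/h$. Theorem 3 now gives both bounds on $\Delta_T(f)$.

Next write the truncated series as $p(x)=\sum_i\alpha_i(2x-1)^i$. The recursion $C_{j+1}(v)=2vC_j(v)-C_{j-1}(v)$ shows that the absolute coefficients of $C_j$ sum to at most $(1+\sqrt2)^j$. Since $\rho(1+\sqrt2)<1$, the sum $\sum_i|\alpha_i|$ is bounded uniformly in $T$.

For independent Bernoulli$(x)$ variables $Y_1,\dots,Y_m$, the variable $\sum_i\alpha_i\prod_{j\le i}(2Y_j-1)$ has mean $p(x)$. Its conditional means given $\sum_jY_j$ are therefore the Bernstein coefficients of $p$. It follows that these coefficients, and hence $D_a$, are bounded uniformly in $T$.

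Let $\psi_0=\sum_aW_az_a(z_a^\top\beta_0+D_a)$. Its second moment is bounded uniformly in $T$. By Lemmas 1 and 2 and inequality (3), its mean is $O(\rho^T/T)$. Finally, $\tilde H$ has mean $H$, which does not depend on $T$, and variance $O(1/N)$. The identity $\tilde\beta-\beta_0=-\tilde H^{-1}\mathbb E_N\psi_0$ gives the stated rate. ∎
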